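# Minimum Complexity Estimation Beyond the Information Closure

Claude

*Autonomous unpublished manuscript*

Abstract—**The usual convergence guarantees for minimum description-length density estimation measure approximation error by relative entropy. They say nothing about densities outside the information closure of the candidate list. It is shown that the ideal estimator, whose penalty is a multiple $\lambda>1$ of Kolmogorov complexity, works far beyond this closure. Its squared Hellinger error is bounded by an index of resolvability in which squared Hellinger distance replaces relative entropy, plus a remainder that is logarithmic in the redundancy. The logarithm cannot be improved: descriptions of a single outlier can tie in such numbers that the choice among them pays for overfitting the rest of the sample. On the unit interval, the estimator is strongly consistent in $L^1$ throughout the class $L\log\log L$, and no weaker integrability condition suffices. This threshold is the same for every $\lambda>1$ and every universal computer.**

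Index Terms—**Kolmogorov complexity, minimum description length, index of resolvability, information closure, Hellinger distance, robustness, consistency.**

## I. Introduction

The index of resolvability of Barron and Cover [1] relates the accuracy of a density estimate to the efficiency of a two-stage code. Their bounds were sharpened by Li [2] and Zhang [3], and later work is surveyed in [4]. In this theory the error of the estimate is measured in Hellinger distance, while the quality of a candidate density is measured in relative entropy. We ask whether the ideal estimator of [1], which uses shortest computer programs as descriptions, needs the relative entropy at all.

Let $X_1,X_2,\ldots$ be independent with density $p$, and write $q(X^n)=\prod_{i\le n}q(X_i)$. Logarithms are to base 2. The ideal estimator $\hat p_n$ achieves

$$\min_{q\in\Gamma^*}\left(\lambda K(q)+\log\frac1{q(X^n)}\right),\tag{1.1}$$

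where $\Gamma^*$ is the set of computable densities and $K(q)$ is the length of a shortest program for $q$. The constant $\lambda>1$ is the factor introduced in [1, Sect. VII] to secure the light tails condition. With $d^2(p,q)=\int(\sqrt p-\sqrt q)^2$, it is proved there that $d^2(p,\hat p_n)$ is at most of order

$$R_n(p)=\min_{q\in\Gamma^*}\left(\frac{K(q)}n+D(p\|q)\right)\tag{1.2}$$

in probability. This index tends to zero exactly on the information closure of $\Gamma^*$. On the unit interval the closure contains all densities with $\int p\log p<\infty$. For slightly more peaked densities, $R_n(p)$ can be infinite for every $n$.

For general lists there is good reason for the relative entropy. One outlier can ruin a likelihood method even when the truth is very close to the model in Hellinger distance [5], [8]. This defect motivated the test-based estimators of Birgé [5] and the $\rho$-estimators of Baraud, Birgé, and Sart [6], [7]. They attain a Hellinger approximation term by replacing the likelihood with another criterion.

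Our first main result is that the criterion (1.1) very nearly attains it too. Define

$$R_n^H(p)=\min_{q\in\Gamma^*}\left(\frac{K(q)}n+d^2(p,q)\right),\tag{1.3}$$

which tends to zero for every density. Theorem 2 shows that $d^2(p,\hat p_n)$ is at most of order

$$R_n^H(p)+\frac{\log(2+\log n+\rho_n^+)}n,\tag{1.4}$$

where $\rho_n$ is the excess of the minimum in (1.1) over $\log 1/p(X^n)$. The argument of [1] gives consistency when the redundancy is $o(n)$. By (1.4), redundancy $2^{o(n)}$ is enough. In particular, $\int p\log p<\infty$ can be relaxed to $\int p\log\log\max(p,4)<\infty$ (Theorem 3).

Our second main result is that this is the exact boundary. There are densities arbitrarily close to satisfying the condition at which $\int|p-\hat p_n|\ge1/3$ infinitely often, with probability one (Theorem 4 and its corollary). Weak convergence of the estimated distribution, in contrast, never fails (Theorem 1).

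Several earlier ideas enter the proofs. Comparing a likelihood maximizer with a mixture of itself and another density goes back to Pfanzagl [9] and van de Geer [10]. The closest positive result is that maximum likelihood over a convex model is a $\rho$-estimator [7, Sect. 6]. That result gives a bound when the model has small dimension in a suitable sense, which $\Gamma^*$ does not. Lemma 2 is a version for likelihoods of the principle of Vereshchagin and Vitányi [11], [12] that an object with many descriptions of one complexity has a simpler one. The outlier in Theorem 4 is a nonstochastic object in the sense of Shen [13], constructed in the manner of [11]. The accounting that makes its description lengths exact up to a constant resembles that of [14]. The overfitting densities are of the type used by Barron, Schervish, and Wasserman [15].

Section II explains the mechanism informally. Definitions are in Section III and examples are in Section IV. The theorems are stated in Section V and proved in Section VI, with one combinatorial lemma deferred to the Appendix.

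## II. An Informal Example

Suppose that $n-1$ observations come from a simple density $q$. The remaining observation lies in a tiny interval whose location takes about $V$ bits to specify, with $V$ much larger than $n$.

The estimator may spend far more than $n$ bits on a model for this outlier, so the usual union bound over densities of moderate complexity is of no use. Still, the outlier need not distort the rest of the fit. Any model for it can be mixed with $q$ at a cost of about $K(q)$ bits. Overfitting the ordinary observations appears unprofitable, because each bit spent on it costs $\lambda$ and returns one.

There is an exception. Suppose that $J$ different models for the outlier give the same value of the criterion. The choice among them then carries $\log J$ bits at no charge. Attach to the $j$th model a fixed, random-looking set $A_j$ of probability one half. If $J$ is near $2^n$, one of these sets may contain all the ordinary observations. Conditioning $q$ on that set doubles the density at each of them and produces a poor estimate.

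Many tied models of equal length can be thinned to a shorter list, which would improve the criterion. The tied models must therefore have many different lengths, and only about $V$ lengths are available. Trouble thus requires $V$ to be exponential in $n$. This means that $\log\log p$ is of order $n$ on a set of probability about $1/n$.

## III. Some Preliminaries

Densities are taken with respect to Lebesgue measure on the line. The distribution with density $q$ is denoted by $Q$, and the empirical distribution by $\bar P_n$. Recall that $d^2(p,q)\le\int|p-q|\le2d(p,q)$.

### A. Codelengths

A *histogram* is a density that is a finite rational combination of indicators of dyadic intervals. Fix a universal prefix computer $U$. A *program* is a string $\phi$ on which $U$ halts, and its output is read as the index of an algorithm. If that algorithm returns a histogram on input $k$, the histogram is denoted by $\phi[k]$.

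*Definition:* The program $\phi$ *computes* $q$ if $\phi[k]$ exists and $\int|\phi[k]-q|\le2^{-k}$ for every $k$. The set of densities computed by some program is $\Gamma^*$, and $K(q)$ is the least length of such a program.

For each $q\in\Gamma^*$ we fix a version of the density and a shortest program $\phi_q$. This notion of computability in $L^1$ is narrower than the one in [1], which asks only that the probabilities of intervals be computable. The difference is used in Lemma 2, and no claim is made for the wider list.

Three standard facts are needed [16]. First, if $N_\ell$ is the number of programs of length $\ell$, then

$$\sum_\ell N_\ell2^{-\ell}\le1.\tag{3.1}$$

Second, programs can be concatenated. In particular, for each rational $0<\delta<1$ there is a $c_0$ such that

$$K(\delta r+(1-\delta)q)\le K(r)+K(q)+c_0.\tag{3.2}$$

The third fact is the Kraft–Chaitin theorem. Suppose an algorithm, given an integer $b\ge2$, enumerates pairs $(r,j)$ consisting of a histogram and a positive integer. If the sum of $2^{-j}$ over these pairs is bounded uniformly in $b$, then

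$$K(r)\le j+2\log b+c\tag{3.3}$$

for every pair, with $c$ independent of $b$.

### B. The Estimator

Fix a real $\lambda>1$. The minimum in (1.1) is almost surely finite and attained, since $\Gamma^*$ contains a positive density and $\sum_q2^{-K(q)}q(X^n)$ is almost surely finite. Ties are broken by a fixed ordering of $\Gamma^*$, so $\hat p_n$ is symmetric in the observations. The *pointwise redundancy* is

$$\rho_n=\min_{q\in\Gamma^*}\left(\lambda K(q)+\log\frac{p(X^n)}{q(X^n)}\right).\tag{3.4}$$

## IV. Examples of Hellinger Resolvability

Histograms are dense in the set of all densities, so $R_n^H(p)\to0$ for every $p$. Also $R_n^H(p)\le R_n(p)$. We evaluate (1.4) in three cases.

*Case 1) Finite resolvability:* The negative part of a log-likelihood ratio has mean less than one, so $E\rho_n^+\le\lambda nR_n(p)+1$. Hence (1.4) recovers the rate $R_n(p)$, apart from a term of order $(\log\log n)/n$.

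*Case 2) A contaminated computable law:* Let $p=(1-\epsilon)q+\epsilon g$ on $[0,1)$, where $q$ is computable and $g$ is any density bounded by $2^M$, $M\ge2$. Then $R_n^H(p)\le K(q)/n+2\epsilon$. Using the average of $q$ and the uniform density in (3.4) gives $\rho_n\le\lambda K(q)+n(M+1)+O(1)$. Thus (1.4) is at most of order

$$\epsilon+\frac{K(q)+\log(nM)}n.\tag{4.1}$$

By comparison, if $g$ is uniform on a set of measure $2^{-M}$, the relative entropy from $p$ to a fixed bounded density grows at least linearly in $M$.

*Case 3) A parametric rate outside the information closure:* For $k\ge1$, cut $[2^{-k-1},2^{-k})$ into $2^{2^k}$ equal cells. At most $k$ densities $q$ have $K(q)\le\log k$. Let $I_k$ be the first cell to which their histograms $\phi_q[2^k]$ give total mass at most $k2^{-2^k}$. Let $p$ spread mass $2^{-k}$ uniformly on $I_k$.

Every computable $q$ has $Q(I_k)\le(k+1)2^{-2^k}$ for large $k$. Therefore

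$$D(p\|q)\ge\sum_k2^{-k}\log\frac{2^{-k}}{Q(I_k)}=\infty,$$

and $R_n(p)=\infty$ for all $n$.

On the other hand, $I_1,\ldots,I_k$ can be computed from $k$ and the set of programs $\phi_q$ of length at most $\log k$. This takes $O(k)$ bits, so $R_n^H(p)=O((\log n)/n)$. Since $\log p=2^k+1$ on $I_k$, we also have $\log(2+\rho_n^+)=O(\log n)$ in probability. The rate (1.4) is therefore $(\log n)/n$.

## V. The Convergence Results

Throughout, $\lambda>1$ and $U$ are arbitrary and fixed. The first result is elementary, and it is needed later. For a dyadic interval $Z$, let $K(Z)$ be the prefix complexity of its pair of endpoints.

*Theorem 1 (Weak convergence at every density):* There is a constant $c$ such that, for every $p$, with probability one,

$$|\hat P_n(Z)-\bar P_n(Z)|\le2/k\tag{5.1}$$

for all dyadic intervals $Z$, integers $k\ge2$, and $n\ge\lambda k^2(K(Z)+2\log k+c)$. Consequently, $\hat P_n$ converges weakly to $P$ with probability one.

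*Theorem 2 (Error bounded by the Hellinger resolvability):* There is a constant $C$, depending only on $\lambda$ and $U$, such that for every density $p$, every $n\ge1$, and every $u\ge1$,

$$d^2(p,\hat p_n)\le C\left(R_n^H(p)+\frac{u+\log(2+\log n+\rho_n^+)}n\right)\tag{5.2}$$

with probability at least $1-2^{-u}$.

*Theorem 3 (Consistency of the density estimate):* Let $q_0$ be any computable density, and let $Y=\log\log\max\{4,\,p(X_1)/q_0(X_1)\}$.

a) If $yP\{Y>y\}\to0$ as $y\to\infty$, then $\int|p-\hat p_n|\to0$ in probability.

b) If $EY<\infty$, then $\int|p-\hat p_n|\to0$ with probability one.

Call a set of positive integers *sparse* if $i'\ge2^i$ whenever $i<i'$ are both in the set.

*Theorem 4 (Inconsistency caused by single outliers):* For every rational $0<\kappa\le1$ there are $c>0$ and $n_0$ with the following property. For every infinite sparse set $S$ of integers not less than $n_0$, there are a density $p$ on $[0,1)$ and disjoint intervals $I_n$, $n\in S$, such that $p\le2$ outside these intervals,

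$$P(I_n)\le\kappa/n,\qquad p\le2^{4^n}\text{ on }I_n,\tag{5.3}$$

and

$$P\left\{\int|p-\hat p_n|\ge\frac13\right\}\ge c\qquad\text{for all large }n\in S.\tag{5.4}$$

Moreover, with probability one, $\int|p-\hat p_n|\ge1/3$ for infinitely many $n$.

*Corollary to Theorems 3 and 4 (The exact threshold):* Consider densities on $[0,1)$ and convergence in $L^1$.

a) Let $\tau\ge0$ be nonincreasing. The estimator is consistent in probability at every density satisfying $P\{p(X_1)>z\}\le\tau(z)$ for all large $z$ if and only if $\tau(z)\log\log z\to0$.

b) Let $\psi\ge0$ be finite and nondecreasing. The estimator is consistent with probability one at every density satisfying $\int p\,\psi(p)<\infty$ if and only if $\liminf_{z\to\infty}\psi(z)/\log\log z>0$.

*Remark:* For the density in Theorem 4, $\log(2+\rho_n^+)=O(n)$ with probability tending to one along $S$. Hence the dependence on $\rho_n$ in (5.2) cannot be reduced to any order smaller than logarithmic.

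## VI. Proofs

*Proof of Theorem 1:* Write $r=\hat p_n$ and suppose (5.1) fails. Put $z(x)=\pm(1_Z(x)-R(Z))/k$, with the sign of $\bar P_n(Z)-R(Z)$. Then $r'=(1+z)r$ is a density with

$$K(r')\le K(r)+K(Z)+2\log k+c.$$

Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $\log(r'(X^n)/r(X^n))>n/k^2$. For the stated $n$, this contradicts the minimality of $r$.

The law of large numbers now gives $\hat P_n(Z)\to P(Z)$ for all dyadic intervals, with probability one. Every open set is a countable disjoint union of such intervals, so weak convergence follows. □

Theorem 2 rests on two lemmas. The first says that a weighted sum of powers of likelihoods gains from moving its terms toward a good approximation $q$, to the extent that those terms are far from $p$. Set

$$\alpha=1/\lambda,\qquad\beta=\min(\alpha,1-\alpha),$$

and fix a rational $0<\delta\le\beta/50$.

*Lemma 1:* Let $p$ and $q$ be densities, and put $Tr=\delta r+(1-\delta)q$. For nonnegative weights $\mu(r)$ on a finite set of densities, define

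$$\mathcal N=\sum_r\mu(r)\,e^{\beta nd^2(p,r)/4}\,r(X^n)^\alpha,\qquad\mathcal D=\sum_r\mu(r)\,(Tr)(X^n)^\alpha.$$

Then, with $0/0=0$ and $C_\delta=226+10\delta^{-1/2}$,

$$E(\mathcal N/\mathcal D)^{1/2}\le\exp\big(C_\delta\,n\,d^2(p,q)\big).\tag{6.1}$$

*Proof:* Let $\eta=d^2(p,q)$ and $z=\delta^{-1/2}e^{\beta/4}$. From $Tr\ge\delta r$ and $d^2\le2$ we get $(\mathcal N/\mathcal D)^{1/2}\le z^n\le e^{nz}$. This proves (6.1) if $\eta>1/8$, so assume $\eta\le1/8$.

Let $O=\{p>4q\}$ and $\epsilon=P(O)$. On $O$ we have $(\sqrt p-\sqrt q)^2\ge p/4$, so $\epsilon\le4\eta\le1/2$. The conditional density $p'=p1_{O^c}/(1-\epsilon)$ satisfies

$$p'\le8q,\qquad d^2(p,p')\le2\epsilon\le8\eta,\qquad d^2(p',q)\le18\eta.$$

Write $h(r)=d^2(p',r)$. Hölder's inequality gives

$$E_{p'}(r/p')^\alpha\le\left(\int\sqrt{rp'}\right)^{2\beta}\le e^{-\beta h(r)}.\tag{6.2}$$

Since $p'\le16\,Tr$, Jensen's inequality and the convexity of $d^2$ give

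$$E_{p'}(p'/Tr)^\alpha\le1+\int\frac{(p'-Tr)^2}{Tr}\le1+25\,d^2(p',Tr)\le e^{\beta h(r)/2+450\eta}.\tag{6.3}$$

Condition on the indices and values of the observations in $O$. Let there be $k$ of them, forming the vector $A$. The other $m=n-k$ observations form a vector $B$ of independent draws from $p'$. Write $E'$ for the conditional expectation, and put

$$\zeta=\sum_r\mu(r)e^{-\beta mh(r)/2}r(A)^\alpha.$$

If $\zeta=0$ then $\mathcal N=0$. Otherwise, let $\nu(r)$ be the terms of this sum divided by $\zeta$.

We have $nd^2(p,r)\le m(2h(r)+16\eta)+2k$. Therefore (6.2) yields

$$E'\frac{\mathcal N}{p'(B)^\alpha}\le e^{4\beta n\eta+\beta k/2}\,\zeta.\tag{6.4}$$

Using $Tr\ge\delta r$ at the coordinates of $A$ only,

$$\frac{\mathcal D}{p'(B)^\alpha}\ge\delta^k\zeta\sum_r\nu(r)\,e^{\beta mh(r)/2}\left(\frac{(Tr)(B)}{p'(B)}\right)^\alpha.$$

The convexity of $1/x$ and (6.3) then give

$$E'\frac{p'(B)^\alpha}{\mathcal D}\le\delta^{-k}\zeta^{-1}e^{450n\eta}.\tag{6.5}$$

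By the Cauchy–Schwarz inequality, $E'(\mathcal N/\mathcal D)^{1/2}\le z^ke^{226n\eta}$. The values of the outliers have cancelled. Finally, $k$ is binomial, so $Ez^k\le e^{n\epsilon z}\le e^{4zn\eta}$. □

Define the score of a computable density, and the best score, by

$$s(r)=2^{-K(r)}\left(\frac{r(X^n)}{p(X^n)}\right)^\alpha,\qquad W=\max_rs(r)=s(\hat p_n)=2^{-\alpha\rho_n}.$$

The next lemma compares the sum of up to $2^t$ scores with the best score, at a cost polynomial in $t$.

*Lemma 2:* There is a constant $c$ such that for every $p$, every integer $t\ge2$, and every $n\le2^t$,

$$\sum_{r:\,K(r)\le t}s(r)\le c\,t^5\,(W+2^{-\alpha t})\tag{6.6}$$

with probability at least $1-2^{1-t}$.

*Proof:* Enumerate the programs $\phi$ of length at most $t$ for which $\phi[4t]$ exists. Let $g_i$ be the histogram of the $i$th program found, and let $w_i=2^{-|\phi|}$ be its weight. There are at most $2^t$ such programs, $w_i\ge2^{-t}$, and $\sum w_i\le1$. One cannot tell when the enumeration is complete, so selections must be made as it proceeds.

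Take the disjoint union of the spaces $\mathbb R^k\times(0,\infty)$, $1\le k\le2^t$, with Lebesgue measure. In it let

$$E_i=\{(x^k,y):y<g_i(x^k)\}.$$

Each $E_i$ has measure $2^t$. Fix $j\in\{1,\ldots,t\}$ and put $\pi_i=\min(1,6t2^jw_i)$.

We decide in turn whether to keep each $g_i$. After $i$ decisions, call a point *exposed* if it lies in at least one of $E_1,\ldots,E_i$ but in none that was kept. Define

$$\Phi_i=\int_{\text{exposed}}\ \prod_{l\le i:\ \omega\in E_l}(1+\pi_l)\,d\omega,\qquad\Psi_i=4^{-t}\Phi_i+\frac{\text{number kept}}{6t2^j}.$$

These are rational numbers that can be computed exactly.

Suppose $g_i$ were kept with probability $\pi_i$. At an exposed point of $E_i$, the integrand would be multiplied on average by $(1-\pi_i)(1+\pi_i)\le1$. A point met for the first time would contribute at most one on average. The mean of $\Psi_i$ would thus be at most $\Psi_{i-1}+2^{-t}+w_i$.

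Accordingly, keep $g_i$ if $\pi_i=1$, and otherwise make the decision giving the smaller $\Psi_i$. Then $\Psi_i\le2$ throughout. At most $12t2^j$ histograms are kept, and the final $\Phi$ is at most $2\cdot4^t$. A kept histogram is specified by $t$, $j$, and its rank, so

$$K(g_i)\le j+4\log t+O(1)\qquad\text{if }g_i\text{ is kept}.\tag{6.7}$$

For $x\in\mathbb R^n$, let $m_j(x)$ be the largest $g_i(x)$ among the kept histograms, and let

$$y_j(x)=\sup\Big\{y>0:\sum_{i:\,g_i(x)>y}w_i\ge2^{-j}\Big\}.$$

Empty suprema are zero. If $m_j(x)<y<y_j(x)$, then $(x,y)$ is exposed at the end. The sets containing it all have $\pi_i<1$, so their $\pi_i$ sum to at least $6t$. Since $1+\pi\ge2^\pi$ on $[0,1]$, the integrand there is at least $2^{6t}$. Hence

$$\int(y_j-m_j)^+dx\le2^{1-4t}.$$

By Markov's inequality, except with probability $t2^{1-3t}\le2^{-t}$,

$$y_j(X^n)\le m_j(X^n)+2^{-t}p(X^n)\qquad\text{for all }j\le t.\tag{6.8}$$

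If $K(r)\le t$ and $g_i$ is the histogram from $\phi_r$, the product densities differ by at most $n2^{-4t}\le2^{-3t}$ in $L^1$. So, except with probability $2^{-t}$,

$$r(X^n)\le g_i(X^n)+2^{-t}p(X^n)\qquad\text{for all such }r.\tag{6.9}$$

Arrange the values $g_i(X^n)$ in decreasing order as a step function on $(0,1]$, with steps of width $w_i$, followed by zero. Its value at $2^{-j}$ is $y_j(X^n)$, and it is constant on $(0,2^{-t}]$. Therefore

$$\sum_iw_i\,g_i(X^n)^\alpha\le(t+1)\max_{j\le t}2^{-j}y_j(X^n)^\alpha.$$

By (6.7), $2^{-j}(m_j(X^n)/p(X^n))^\alpha\le O(t^4)W$. Combining these bounds with (6.8), (6.9), and $(x+y)^\alpha\le x^\alpha+y^\alpha$ proves (6.6). □

The selection rule above is the method of conditional expectations of Erdős and Selfridge [17].

*Proof of Theorem 2:* Let $q$ achieve the minimum in (1.3), and put $\eta=d^2(p,q)$. With $c_0$ from (3.2), let

$$t_0=\lceil\max\{2,\ u,\ \log n,\ 2K(q)+2c_0\}\rceil.$$

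For each integer $t\ge t_0$, let $\mathcal N_t$ and $\mathcal D_t$ be the sums in Lemma 1 with weights $2^{-K(r)}$ on $\{r:K(r)\le t/2\}$. By the two lemmas and Markov's inequality, the following all hold, except with probability $6\cdot2^{-u}$:

i) $\sum_r2^{-K(r)}r(X^n)\le2^up(X^n)$;

ii) $\mathcal N_t\le4^ut^4e^{2C_\delta n\eta}\mathcal D_t$ for every $t\ge t_0$;

iii) inequality (6.6) holds for every $t\ge t_0$.

From i), $(\lambda-1)K(\hat p_n)\le\rho_n+u$. Choose

$$t=\left\lceil\max\{t_0,\ \rho_n,\ 2(\rho_n+u)/(\lambda-1)\}\right\rceil.$$

Then $K(\hat p_n)\le t/2$ and $W\ge2^{-\alpha t}$. The term of $\hat p_n$ alone gives

$$\mathcal N_t/p(X^n)^\alpha\ge e^{\beta nd^2(p,\hat p_n)/4}\,W.$$

The map $T$ is one-to-one, and $K(Tr)\le t$ when $K(r)\le t/2$. So (3.2) and iii) give

$$\mathcal D_t/p(X^n)^\alpha\le2^{K(q)+c_0}\sum_{K(r)\le t}s(r)\le2^{K(q)+c_0+1}c\,t^5\,W.$$

Insert these in ii) and cancel $W$ to obtain

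$$nd^2(p,\hat p_n)=O\big(n\eta+K(q)+u+\log t\big).$$

Finally, $\log t\le\log(2+\log n+\rho_n^+)+K(q)+u+O(1)$. Replacing $u$ by $u+3$ completes the proof. □

*Proof of Theorem 3:* Let $Y_i$ be the copy of $Y$ formed from $X_i$, and let $Y_n^*=\max_{i\le n}Y_i$. Then $\rho_n\le\lambda K(q_0)+n2^{Y_n^*}$. Take $u=1+2\log n$ in Theorem 2. By the Borel–Cantelli lemma, with probability one,

$$d^2(p,\hat p_n)=O\left(R_n^H(p)+\frac{\log n+Y_n^*}n\right).$$

Under a), $Y_n^*/n\to0$ in probability by the union bound. Under b), $Y_n^*/n\to0$ with probability one. □

For Theorem 4 we need a family of half-size sets that captures a uniform sample with moderate probability. No other distribution should do much better, unless it concentrates on one of the sets.

*Lemma 3:* Fix an integer $b\ge2$. Let $J=2^{m-b}$, and let $M$ be the power of two in $[4m^2,8m^2)$. For all large $m$ there are subsets $A_1,\ldots,A_J$ of $\{1,\ldots,M\}$, each of size $M/2$, with the following properties. Let $\Lambda$ be the set of $m$-tuples of distinct elements lying in a common $A_j$. Then:

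i) $\Lambda$ has probability at least $2^{-b-2}$ under the uniform distribution;

ii) $\nu^m(\Lambda)\le3\cdot2^{-b}$ for every distribution $\nu$ with $\max_j\nu(A_j)\le3/4$.

The proof is in the Appendix. For a given family, both properties are first-order statements about real numbers and hence decidable [18]. An algorithm can therefore find the first such family whenever one exists.

*Proof of Theorem 4:* Choose a rational $\theta$ with $1<\theta<\lambda$, and put $\gamma=\lambda-\theta$. Choose an integer $a$ with $1/a\le\gamma^{-2}\le a-1$. Let $b\ge2$ be an integer with $4^b\ge\theta a+2\sqrt a$. It will be fixed in Step 5, and constants do not depend on it until then. The construction in Steps 1–3 is a single algorithm with input $b$.

*Step 1) Stages.* There is a stage for each $n\ge2b+2$. Its parameters are

$$m=n-1,\qquad J=2^{m-b},\qquad F(\ell)=\lfloor\theta\ell+2J\sqrt\ell\rfloor,\qquad V=F(aJ^2).$$

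Note that $J^2\ge2^n$ and $V\le4^{n-1}$. The *levels* of the stage are the integers $j$ in $[J^2/a,\,aJ^2]$. An integer is a level of at most $1+\log a$ stages.

Cut $Z_n=[2^{-n-1},2^{-n})$ into $2^{V+1}$ equal cells. Each has length at least $2^{-4^n}$. The *load* of a density $g$ on a cell $I$ is

$$v_g(I)=n\,G(I)\,(1-G(Z_n))^{n-1}.$$

This is the probability that exactly one of $n$ draws from $g$ falls in $Z_n$ and that it falls in $I$. The loads of $g$ therefore sum to at most one.

A *history* for stage $n$ is a sparse set $\sigma$ of integers in $[2b+2,\log n]$, possibly empty. There are at most $n$ histories. A program $\phi$ *belongs* to $\sigma$ if $g=\phi[V+n]$ exists and

$$\sigma=\{i\in[2b+2,\log n]:G(Z_i)>\kappa/(4i)\}.$$

Its loads are those of $g$. Let $N_\ell^\sigma$ count the programs of length $\ell$ that belong to $\sigma$. Then $\sum_\sigma N_\ell^\sigma\le N_\ell$.

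*Step 2) Cells that are hard to describe.* For each pair $(n,\sigma)$, enumerate the programs belonging to $\sigma$, one at a time. All cells are initially live. A program of length $\ell$ *kills* a live cell if it raises the total load on that cell from programs of length $\ell$ above $2^{F(\ell)-V}$.

Programs of length $\ell$ kill at most $N_\ell^\sigma2^{V-F(\ell)}$ cells. Since $F(\ell)\ge\ell$, inequality (3.1) shows that at most $2^V$ cells are ever killed. The first live cell thus changes at most $2^V$ times. Call its final value $I(n,\sigma)$. By construction,

$$\sum_{\phi\text{ belongs to }\sigma,\ |\phi|=\ell}v_{\phi[V+n]}\big(I(n,\sigma)\big)\le2^{F(\ell)-V}\qquad\text{for every }\ell.\tag{6.10}$$

Let $p_\emptyset$ be uniform on $[1/2,1)$, and define recursively

$$p_{\sigma\cup\{n\}}=(1-\kappa/n)\,p_\sigma+(\kappa/n)\,u_{n,\sigma},\tag{6.11}$$

where $u_{n,\sigma}$ is uniform on $I(n,\sigma)$.

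Run all the enumerations in parallel. At any moment there is a *current version* of $p_\sigma$, built from the current first live cells. If $\sigma$ is a history for stage $n$, this version changes at most $n2^{n^2}$ times. Every version vanishes on $Z_n$ and is constant on dyadic intervals of length $2^{-n^2}$.

*Step 3) Many good descriptions.* Cut every dyadic interval of length $2^{-n^2}$ into $M$ equal parts, colored $1,\ldots,M$. Let $\chi(x)$ be the color of $x$. It is uniformly distributed under every version of $p_\sigma$. Take the first family $A_1,\ldots,A_J$ satisfying Lemma 3, with indices read modulo $J$. If no such family exists, this step is skipped at stage $n$.

For each history $\sigma$ and level $j$, maintain a list of $2^{V-F(j)}$ cells. When issued, a list consists of the first live cells. It is replaced when all its cells have been killed. The final list contains a cell that is never killed, and so it contains the first such cell, $I(n,\sigma)$.

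Let $f_j$ be the uniform density on the union of the listed cells, and define the histogram

$$r_j=\left(1-\frac1n\right)2\cdot1_{\{\chi\in A_j\}}\,p_\sigma+\frac1n\,f_j.\tag{6.12}$$

The algorithm emits the pair $(r_j,j)$ at the start, and again whenever the list or the current version of $p_\sigma$ changes.

Each discarded list either lost a cell to a program of length at most $j$, or lost all its cells to longer programs. A program affects only the list in force when it appears, and successive lists are disjoint. Since $F(\ell)-F(j)\ge\theta(\ell-j)-1$ for $\ell>j$, the number of emissions for $(n,\sigma,j)$ is at most

$$1+n2^{n^2}+\sum_{\ell\le j}N_\ell^\sigma+\sum_{\ell>j}N_\ell^\sigma\,2^{1-\theta(\ell-j)}.$$

Multiply by $2^{-j}$ and sum over $\sigma$, $j$, and $n$. The total is at most

$$\sum_{n\ge1}n(1+n2^{n^2})\,2^{1-2^n/a}+(1+\log a)\left(2+\frac2{2^{\theta-1}-1}\right)\sum_\ell N_\ell2^{-\ell},$$

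which is finite and independent of $b$. From now on $r_j$ denotes the final version. By (3.3),

$$K(r_j)\le j+2\log b+O(1).\tag{6.13}$$

No term for describing $n$, $\sigma$, or $j$ appears in (6.13). This is what makes the ties exact enough.

*Step 4) The density.* Put $n_0=2b+2$, and let $S$ be as in the theorem. Let $p$ be the $L^1$ limit of $p_{S\cap[1,n]}$. For $n\in S$, write $\sigma=S\cap[1,n-1]$ and $I_n=I(n,\sigma)$.

The reciprocals of the elements of $S$ beyond $n$ sum to at most $2^{1-n}$. Hence

$$p\ge(1-2^{1-n})\,p_{\sigma\cup\{n\}},\qquad p\ge(1-2/n)\,p_\sigma,\qquad\frac\kappa{2n}\le P(Z_n)\le\frac\kappa n.\tag{6.14}$$

Also $P(Z_i)=0$ for $i\notin S$. The required upper bounds on $p$, including (5.3), are immediate.

Say that a density $r$ *has history* $\sigma$ if $\phi_r$ belongs to $\sigma$ at stage $n$. We claim that $\hat p_n$ has history $\sigma$ with probability tending to one along $S$. Apply Theorem 1 with $k=\lceil n^{1/3}\rceil$, and apply Chebyshev's inequality to $\bar P_n(Z_i)$. For large $n$, except with probability $n^{-1/3}$,

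$$|\hat P_n(Z_i)-P(Z_i)|\le3n^{-1/3}\qquad\text{for all }1\le i\le\log n.$$

Since $3n^{-1/3}+2^{-V-n}<\kappa/(4\log n)$ for large $n$, the claim follows from (6.14).

*Step 5) The comparison.* Fix a large $n\in S$. Call a density $r$ *tame* if

$$R\big(Z_n\cup\{\chi\in A_j\}\big)\le3/4\qquad\text{for all }j.$$

Let $\tilde P$ be the law under which $X_1,\ldots,X_m$ have density $p_\sigma$ and $X_n$ has density $u_{n,\sigma}$, all independent. The estimator maximizes

$$L(r)=\frac{2^{-\lambda K(r)}\,r(X^n)}{p_\sigma(X^m)\,u_{n,\sigma}(X_n)}.$$

Let $\Lambda$ also denote the event that the colors of $X_1,\ldots,X_m$ form a tuple in $\Lambda$. Then $\tilde P(\Lambda)\ge2^{-b-2}$. We use the identity

$$\theta\ell+2J\sqrt\ell-\lambda\ell=J^2/\gamma-\gamma\big(\sqrt\ell-J/\gamma\big)^2\tag{6.15}$$

and the abbreviation $\Theta=(J/n)\,2^{J^2/\gamma-V}$.

The $J$ integers in $(J^2/\gamma^2,\ J^2/\gamma^2+J]$ are levels. They represent every residue modulo $J$, and each satisfies $|\sqrt j-J/\gamma|\le\gamma/2$. On $\Lambda$, one of them has all $m$ colors in $A_j$. For this $j$, (6.12), (6.13), and (6.15) give

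$$L(r_j)=2^{-\lambda K(r_j)}\left(1-\frac1n\right)^m\frac{2^m}n\,2^{F(j)-V}\ge c_1b^{-2\lambda}\,2^b\,\Theta.\tag{6.16}$$

Now let $r$ be tame. Conditioned on the complement of $Z_n$, its color distribution gives each $A_j$ probability at most $3/4$. Since $p_\sigma$ vanishes on $Z_n$, Lemma 3 gives

$$\tilde E\,[L(r)1_\Lambda]\le2^{-\lambda K(r)}R(I_n)(1-R(Z_n))^m\cdot3\cdot2^{-b}=\frac{3\cdot2^{-b}}n\,2^{-\lambda K(r)}v_r(I_n).\tag{6.17}$$

A load is the probability of an event determined by $n$ draws. The loads of $r$ and $\phi_r[V+n]$ therefore differ by at most $n2^{-V-n}\le2^{-V}$. By (6.10) and (6.15),

$$\sum_{r\text{ with history }\sigma}2^{-\lambda K(r)}v_r(I_n)\le2^{-V}+2^{J^2/\gamma-V}\sum_{\ell\ge0}2^{-\gamma(\sqrt\ell-J/\gamma)^2}\le c_2\,n\,\Theta.\tag{6.18}$$

The sum over $\ell$ is $O(J)$, as is seen by grouping the $2k+1$ terms with $\lfloor\sqrt\ell\rfloor=k$.

Consider the event that $\Lambda$ occurs and some tame density with history $\sigma$ has $L(r)$ at least the right side of (6.16). By (6.17), (6.18), and Markov's inequality, its probability is at most

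$$(3c_2/c_1)\,b^{2\lambda}\,4^{-b}.$$

Fix $b$ so large that this is at most $2^{-b-3}$. Let $B_n$ be the event that no tame density with history $\sigma$ achieves (1.1). We have shown that $\tilde P(B_n)\ge2^{-b-3}$.

*Step 6) Return to the true law.* Under $p_{\sigma\cup\{n\}}$, exactly one observation falls in $I_n$ with probability $\kappa(1-\kappa/n)^{n-1}\ge\kappa/e$. The event $B_n$ is symmetric in the observations, and $(1-2^{1-n})^n\ge1/2$. Thus (6.14) gives

$$P(B_n)\ge\frac\kappa{2e}\,2^{-b-3}.$$

By Step 4, $\hat p_n$ fails to be tame with at least half this probability, for all large $n\in S$. In that case some set $Z_n\cup\{\chi\in A_j\}$ has estimated probability greater than $3/4$. By (6.14), its true probability is at most $1/2+2/n$. So $\int|p-\hat p_n|\ge1/2-4/n$, which proves (5.4).

The event that $\int|p-\hat p_n|\ge1/3$ infinitely often therefore has positive probability. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage zero-one law. □

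*Proof of the Corollary:* Sufficiency in both parts follows from Theorem 3 with $q_0$ uniform.

For necessity, take $z_k\to\infty$ as specified below and put $n_k=\lfloor\frac12\log\log z_k\rfloor$. Pass to a subsequence for which $S=\{n_k\}$ is sparse and begins beyond $n_0$. The density of Theorem 4 satisfies $p\le z_k$ on $I_{n_k}$.

In a), choose $z_k$ with $\tau(z_k)\log\log z_k\ge g>0$, and take $\kappa\le g/8$. Given $z\ge2$, let $k$ be the first index with $z_k>z$. Then

$$P\{p(X_1)>z\}\le\frac{2\kappa}{n_k}\le\frac g{2n_k+2}\le\tau(z_k)\le\tau(z).$$

In b), choose $z_k$ with $\psi(z_k)\le2^{-k}\log\log z_k$, and take $\kappa=1$. Then $\int p\,\psi(p)\le\psi(2)+\sum_k\psi(z_k)/n_k<\infty$. □

## VII. Conclusion

For the ideal minimum complexity estimator, accurate estimation does not require efficient compression. The redundancy may grow at any subexponential rate, and the approximation term in the error bound is the squared Hellinger distance. What finally limits the estimator is the information carried by a choice among equally good descriptions of an outlier. In terms of integrability, this places the boundary of consistency at $L\log\log L$.

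## Appendix
## Details on the Half-Size Sets

Here we prove Lemma 3. Choose $A_1,\ldots,A_J$ independently and uniformly among the subsets of size $M/2$. A fixed tuple of $m$ distinct elements lies in $A_j$ with probability

$$\pi=\prod_{i<m}\frac{M/2-i}{M-i},\qquad\frac34\,2^{-m}\le\pi\le2^{-m}.$$

It lies in $\Lambda$ with probability at least $J\pi(1-J\pi/2)\ge\frac34\cdot\frac78\,2^{-b}$. A uniform tuple has distinct entries with probability at least $7/8$. The uniform probability of $\Lambda$ therefore has mean at least $2^{-b-1}$, and it never exceeds $2^{-b}$. Consequently, i) holds with probability at least $1/3$.

For ii), consider the distributions whose entries are multiples of $1/(Mm^2)$. There are $\exp(O(m^2\log m))$ of them, and every distribution is within $m^{-2}$ of one of them in $L^1$.

Fix such a distribution $\nu'$. If $\nu'(A_j)\le4/5$, let $Y_j$ be the probability that $m$ draws from $\nu'$ are distinct and lie in $A_j$. Otherwise let $Y_j=0$. The $Y_j$ are independent, they lie in $[0,(4/5)^m]$, and $\sum_jEY_j\le J\pi\le2^{-b}$. Chernoff's inequality gives

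$$\Pr\Big\{\sum_jY_j>2\cdot2^{-b}\Big\}\le\exp\left(-\tfrac13\,2^{-b}(5/4)^m\right).$$

For large $m$, the sum of these probabilities over all $\nu'$ is less than $1/3$. Hence some family satisfies i) and has $\sum_jY_j\le2\cdot2^{-b}$ for every $\nu'$.

Now let $\max_j\nu(A_j)\le3/4$, and take $\nu'$ within $m^{-2}$ of $\nu$. For large $m$ we have $\max_j\nu'(A_j)\le4/5$, and so

$$\nu^m(\Lambda)\le\sum_jY_j+\frac1m\le3\cdot2^{-b}.\qquad\square$$
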